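\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\D}{\Diamond}
\newcommand{\B}{\Box}
\newcommand{\bd}{\blacklozenge}
\newcommand{\bb}{\blacksquare}
\newcommand{\eq}{\leftrightarrow}
\renewcommand{\phi}{\varphi}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\LHS}{\mathsf{LHS}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\one}{\mathrm{one}}

\begin{document}
\title{Logic of the Hide and Seek Game:\\ A Finite Calculus and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LHS: A Finite Calculus and Its Limits}
\institute{~}
\maketitle

\begin{abstract}
The logic $\LHS$ of the hide and seek game is an undecidable two-dimensional modal logic with an equality constant. Chen and Li axiomatized its equality-free fragment and left the axiomatizability of the full logic open. We give a sound and complete Hilbert calculus for $\LHS$ in its own language. It has finitely many axiom schemata and, besides modus ponens and necessitation, one schematic rule with no side condition. We obtain such calculi for every finite number $n\ge 2$ of players, and also for the $n$-dimensional products of $\m K$ with diagonal constants, including $\m K\times^\delta\m K$. For two players we prove two limitative results. First, no finite calculus is sound and complete for $\LHS$ if its rules, written with unsorted schematic letters, preserve validity on each finite frame. In particular, the standard rules do not suffice. Second, the set of schemata all of whose instances belong to $\LHS$ is $\Pi^0_2$-complete.

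\keywords{Logic of the hide and seek game \and Axiomatization \and Product logics \and Admissible rules \and Schematic validity}
\end{abstract}

\section{Introduction}

The logic $\LHS$ comes from the program of van Benthem and Liu on graph games and their modal logics \cite{BL}, and was developed by Li, Ghosh, Liu and Tu \cite{LGLT21,LGLT23}. Two players walk along the edges of one graph, and one of them tries to meet the other. Accordingly, a formula is evaluated at a pair of states. Each player has a modality and a private supply of propositional variables, and a constant $I$ says that the two have met.

This constant accounts for the difficulty of the logic. Chen and Li \cite{CL} showed that without $I$ every formula separates into one-dimensional parts, which yields decidability and a finite calculus. They also showed that $\LHS$ itself is undecidable, and they put its axiomatizability first among their open questions. Since $\LHS$ translates into first-order logic, it is recursively enumerable. The issue is whether finitely many principles, stated in the language of the game, generate it.

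The question also matters for many-dimensional modal logic, where the evidence points towards a negative answer. Over the standard rules, many logics of squares with a diagonal need infinitely many variables \cite{Kikot}, and no logic between $\m K^3$ and $\m{S5}^3$ is finitely axiomatizable \cite{HHK}. The usual remedies are to enlarge the language, as in the hybrid version of $\LHS$ \cite{SLL}, or to use a rule that requires a variable to be fresh, as in cylindric modal logic \cite{Venema}.

We show that $\LHS$ needs neither remedy. We present a finite calculus whose only additional rule has the form
\[
\text{from } C(\phi), \text{ infer } \phi,
\]
where $C(\cdot)$ is a fixed context without variables and $\phi$ is arbitrary (Section~\ref{sec:calculus}). The idea is that players only move forwards. One can therefore place above any graph a structure that stores lists of its states, without changing what is true in the graph. A single variable-free formula describes enough of this structure for a Henkin construction to go through (Section~\ref{sec:complete}). The proof works for any number of players and for products of $\m K$ with diagonals. To our knowledge, no finite calculus without side conditions was known for any of these logics.

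We then return to two players. Our rule preserves validity in the class of all frames, but not frame by frame, and we prove that this cannot be avoided (Section~\ref{sec:nonfinite}). Finally, we address a second question of \cite{CL}, on the relation between $\LHS$ and product logics: the valid schemata of $\LHS$ properly extend the logic of squares with a diagonal, and are not even recursively enumerable (Section~\ref{sec:schemata}). Section~\ref{sec:conclusion} discusses the sources of our methods and some open problems.

\section{Basics of the Logics}

Fix $n\ge2$. We let $x,y,z$ range over the {\em players} $1,\dots,n$. For an $n$-tuple $\bar w$, we write $\bar w[x\mapsto v]$ for the result of replacing its $x$-th entry by $v$.

\begin{definition}
Let $\m P_1,\dots,\m P_n,\m Q$ be pairwise disjoint countably infinite sets. Members of $\m P_x$ are {\em variables of player $x$}, and members of $\m Q$ are {\em letters}. The language $\L^+$ is given by
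\[
\phi::= p\mid\bot\mid I_{xy}\mid\neg\phi\mid\phi\wedge\phi\mid\B_x\phi,
\]
where $p$ is a variable or a letter, $x\ne y$, and $I_{xy}$ is the same symbol as $I_{yx}$. The sublanguage $\L$ has no letters, and $\L^{\m Q}$ has no variables. The sublanguage $\L_x$ uses only $\m P_x$, $\bot$, $\neg$, $\wedge$ and $\B_x$. We put $\D_x=\neg\B_x\neg$.
\end{definition}

\begin{definition}
A {\em product model} is a tuple $\M=(W,R_1,\dots,R_n,V)$, where $W\neq\emptyset$, $R_x\subseteq W^2$, and $V(p)\subseteq W^n$ for each variable or letter $p$. Truth at $\bar w\in W^n$ has the usual Boolean clauses, together with
\begin{center}
\begin{tabular}{r@{\quad$\Leftrightarrow$\quad}l}
$\M,\bar w\models p$ & $\bar w\in V(p)$\\
$\M,\bar w\models I_{xy}$ & $w_x=w_y$\\
$\M,\bar w\models\B_x\phi$ & $\M,\bar w[x\mapsto v]\models\phi$ for all $v\in R_x(w_x)$.
\end{tabular}
\end{center}
The model is {\em cubic} if $R_1=\dots=R_n$. It is a {\em game model} if it is cubic and, for each $p\in\m P_x$, membership in $V(p)$ depends only on the $x$-th coordinate.
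\end{definition}

Let $\LHS_n$ be the set of $\L$-formulas valid in all game models. Let $\m K^n_\delta$ and $\m C^n_\delta$ be the sets of $\L^{\m Q}$-formulas valid in all product models and in all cubic models, respectively. Then $\LHS_2$ is $\LHS$. For $n=2$ we follow \cite{CL} in writing $I,\B,\bb,\D,\bd$ for $I_{12},\B_1,\B_2,\D_1,\D_2$, and $p^l,p^r$ for variables of the two players. Frames with different domains can be regarded as frames on the union of those domains. Hence $\m K^2_\delta$ is the logic $\m K\times^\delta\m K$ of \cite{HKK}, and the diagonal-free part of $\m K^n_\delta$ is the product logic $\m K^n$ \cite{GKWZ}.

We use two standard facts (cf. \cite{CL}). If $W'\subseteq W$ is closed under all $R_x$, then restricting the model to $W'$ preserves truth at tuples from $W'$. Also, satisfiability in game models is compact, by the first-order translation.

\begin{definition}\label{def:calculus}
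A {\em finite calculus} for $\L$ consists of finitely many {\em axioms} from $\L^+$ and finitely many {\em rules} $\phi_1,\dots,\phi_k/\phi_0$ with all $\phi_i\in\L^{\m Q}$. Derivations use their {\em instances}, obtained by uniformly replacing letters with $\L$-formulas and variables from $\m P_x$ with $\L_x$-formulas. In a finite calculus for $\L^{\m Q}$, the axioms also belong to $\L^{\m Q}$, and letters are replaced with $\L^{\m Q}$-formulas.
\end{definition}

Thus side conditions are not allowed. The sorted substitution rule (Sub) of \cite{CL} adds nothing to such a calculus, since it can be applied to a whole derivation.

\section{A Finite Calculus for $\LHS$}\label{sec:calculus}

This section and the next prove our main result. The three calculi are displayed in Table~\ref{tab:calculus}.

\begin{theorem}\label{thm:main}
For every $n\ge2$, each of $\LHS_n$, $\m K^n_\delta$ and $\m C^n_\delta$ has a sound and complete finite calculus whose rules are modus ponens, necessitation and one further rule {\em (Rec)}. Every valid formula has a derivation that uses {\em (Rec)} only in its last step.
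\end{theorem}

We need some abbreviations. Let $N=n+5$, and call the symbols
\[
m_1,\dots,m_N\;=\;\m h,\ \m c,\ \m t,\ \m d,\ \m a,\ \m b_1,\dots,\m b_n
\]
{\em moves}. A {\em path} is a word over the moves and one more symbol $\m e$, which stands for an ordinary edge. The empty path is $\varepsilon$. A path is {\em short} if its length is at most $n+1$. Put
\begin{gather*}
\dia{m_k}_x\phi:=\D_x^k(\D_x\B_x\bot\wedge\D_x^{N+2-k}\phi),\\
\dia{\m e}_x\phi:=\D_x\phi,\qquad \dia{\varepsilon}_x\phi:=\phi,\qquad
\dia{\alpha\beta}_x\phi:=\dia\alpha_x\dia\beta_x\phi,
\end{gather*}
and $[\alpha]_x:=\neg\dia\alpha_x\neg$. In any product model, $\dia\alpha_x$ is the diamond of a relation $R^\alpha_x$ on $W$, acting on the $x$-th coordinate.

For a set $X$ of players and paths $\bar\alpha=(\alpha_x)_{x\in X}$, let $\dia{\bar\alpha}_X$ be the string of the operators $\dia{\alpha_x}_x$ in increasing order of $x\in X$. If every $\alpha_x$ is $\alpha$, we write $\dia\alpha_X$. Boxes are treated likewise. The subscript $*$ denotes all players, and $-x$ denotes all players except $x$. For each $x$, fix a player $x'\ne x$. Define
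\begin{align*}
\Delta&:=\textstyle\bigwedge_{x\ne y}I_{xy},\\
\inc_{xy}(\alpha,\beta)&:=\textstyle\bigvee_{\gamma\in\{\alpha,\beta\}}\big([\alpha]_x\dia\gamma_yI_{xy}\wedge[\gamma]_y\dia\beta_xI_{xy}\big),\\
\one_{xy}(\alpha)&:=\dia\alpha_x\top\wedge\dia\alpha_y[\alpha]_xI_{xy},\\
\phi^{\bar\imath}&:=\dia{\m t^{i_1}\m h}_1\cdots\dia{\m t^{i_n}\m h}_n\phi\qquad(\bar\imath\in\mathbb N^n),\\
E_x(i,j)&:=(\D_xI_{xx'})^{(j,\dots,j)[x\mapsto i]}.
\end{align*}
At $\bar w$, the formula $\inc_{xy}(\alpha,\beta)$ says that $R_x^\alpha(w_x)\subseteq R_y^\gamma(w_y)\subseteq R_x^\beta(w_x)$ for some $\gamma\in\{\alpha,\beta\}$. The formula $\one_{xy}(\alpha)$ says that $R^\alpha_x(w_x)$ is a singleton contained in $R^\alpha_y(w_y)$.

The intended reading is as follows. The players stand on a {\em record}, which has a head $\m h$, a cursor $\m c$ and a tail $\m t$. The head is a state of the original graph, while the cursor and the tail are records. The path $\m t^i\m h$ leads to the $i$-th {\em entry} of the record. So $\phi^{\bar\imath}$ says that $\phi$ holds at the entries $i_1,\dots,i_n$, and $E_x(i,j)$ says that entry $j$ is an $R_x$-successor of entry $i$.

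Let $\theta$ be the conjunction of the following formulas, for all $x\neq y$ and all $z$.

\medskip
\noindent\textbf{Group 1 (Functionality):}
\begin{itemize}
\item[] (F) $\one_{xy}(\alpha)$, for $\alpha\in\{\m t,\m d,\m a\}\cup\{\m t^i\m h:i<n\}$.
\end{itemize}

\noindent\textbf{Group 2 (Copying an entry):}
\begin{itemize}
\item[] (C) $\inc_{xy}(\alpha,\beta)\wedge\inc_{xy}(\beta,\alpha)$, for each equation $\alpha=\beta$ in the list
\end{itemize}
\begin{equation}\label{eq:table}
\m{dh}=\m h,\quad \m{dc}=\m t,\quad \m{dt}=\varepsilon,\qquad
\m{ah}=\m{ch},\quad \m{ac}=\m{ct},\quad \m{at}=\m t.
\end{equation}
Here $\m d$ duplicates the head, and $\m a$ overwrites the head from the cursor and advances the cursor. Thus $\m{da}^k$ puts a copy of entry $k$ in front of the list.

\medskip
\noindent\textbf{Group 3 (Adding a successor):}
\begin{itemize}
\item[] (B1) $\inc_{xy}(\m b_z\m t,\varepsilon)$
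\item[] (B2) $\inc_{xy}(\m{he},\m b_x\m h)$
\item[] (B3) $[\m b_x]_x\dia{\m b_x}_{-x}(\Delta\wedge E_x(1,0))$
\end{itemize}
Thus $\m b_x$ puts an arbitrary $R_x$-successor of the head in front of the list.

Finally, let $\m O=\{\m d,\m a,\m b_1,\dots,\m b_n\}$. The following variable-free formula describes a spy point that sees a set of records closed under these moves:
\[
\Theta:=\bigwedge_{x\ne y}\bigwedge_{m\in\m O}\inc_{xy}(\m em,\m e)\;\wedge\;[\m e]_*(\Delta\to\theta).
\]

\begin{table}[t]
\centering
\begin{tabular}{|ll|}
\hline
\multicolumn{2}{|l|}{\ Basic axioms:}\\
\hline
\ (PL) & a finite axiom set for classical propositional logic with (MP)\\
\ (K) & $\B_x(q\to q')\to(\B_xq\to\B_xq')$\\
\ (Com) & $\D_x\D_yq\to\D_y\D_xq$\\
\ (CR) & $\D_x\B_yq\to\B_y\D_xq$\\
\ (Ind) & $(\D_zI_{xy}\to I_{xy})\wedge(I_{xy}\to\B_zI_{xy})$\\
\ (Inc) & $\inc_{xy}(\alpha,\beta)\to[\bar\gamma]_{-x}(\dia\alpha_xq\to\dia\beta_xq)$\\
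\ (One) & $\one_{xy}(\alpha)\to[\bar\gamma]_{-x}(\dia\alpha_xq\eq[\alpha]_xq)$\\
\hline
\multicolumn{2}{|l|}{\ Further axioms:}\\
\hline
\ (Same)\quad & $I_{xy}\to\B_x\D_yI_{xy}$ \hfill for $\m C^n_\delta$ and $\LHS_n$\ \\
\ (Loc) & $p\to\B_yp$, with $p$ a fixed member of $\m P_x$ \hfill for $\LHS_n$\ \\
\hline
\multicolumn{2}{|l|}{\ Inference rules:}\\
\hline
\ (MP) & From $q$ and $q\to q'$, infer $q'$.\\
\ (Nec) & From $q$, infer $\B_xq$.\\
\ (Rec) & From $\Theta\to[\m e]_*(\Delta\to q^{(0,1,\dots,n-1)})$, infer $q$.\\
\hline
\end{tabular}
\medskip
\caption{Calculi for $\m K^n_\delta$, $\m C^n_\delta$ and $\LHS_n$. Here $q,q'$ are letters, $x,y,z$ are distinct players, and $\alpha$, $\beta$ and all paths in $\bar\gamma$ are short. So the list is finite.}\label{tab:calculus}
\end{table}

To build models, we have to realize the moves by ordinary edges. Suppose that $U$ is a set of states with no outgoing edges, and that we are given a set $S_k(u)$ of states for each $u\in U$ and $1\le k\le N$. To {\em install} the relations $S_k$, add a new dead end, that is, a state without successors. Then, for each $u$, $k$ and $w\in S_k(u)$, add a chain $u\to v_1\to\dots\to v_{N+1}\to w$ through new states, and an edge from $v_k$ to the dead end. All these edges are added to every $R_x$.

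\begin{lemma}\label{lem:install}
After installation, $R_x^{m_k}(u)=S_k(u)$ for all $u\in U$ and all $x,k$.
\end{lemma}
\begin{proof}
In $k$ steps from $u$ one reaches the states $v_k$ of the chains starting at $u$, and possibly the dead end. Since $v_{k+1}$ is never a dead end, $\D_x\B_x\bot$ selects exactly the states $v_k$ of the chains for $S_k$. From such a state, $N+2-k\ge2$ further steps lead exactly to the end of its chain.\qed
\end{proof}

\begin{proposition}\label{prop:sound}
The three calculi are sound.
\end{proposition}
\begin{proof}
The antecedents of (Inc) and (One) imply, respectively, that $R^\alpha_x(w_x)\subseteq R^\beta_x(w_x)$ and that $R^\alpha_x(w_x)$ is a singleton. The prefix $[\bar\gamma]_{-x}$ leaves $w_x$ unchanged, so both axioms are valid. The other axioms, (MP) and (Nec) are immediate.

For (Rec), suppose $\M,\bar w\not\models\phi$. Let $U$ be the set of all functions from $\{\m c,\m t\}^*$ to $W$, taken to be disjoint from $W$. Its members are $W$-labelled infinite binary trees. We identify $u\in U$ with the triple $(\m h(u),\m c(u),\m t(u))$ consisting of its root label and its two immediate subtrees. This is a bijection between $U$ and $W\times U\times U$. Put
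\begin{gather*}
\m d(u)=(\m h(u),\m t(u),u),\qquad \m a(u)=(\m h(\m c(u)),\m t(\m c(u)),\m t(u)),\\
\m b_x(u)=\{(w,u,u):w\in R_x(\m h(u))\}.
\end{gather*}
Add $U$ to $\M$ and install these $N$ relations. Then add a state $o$ with $R_x(o)=U$ for all $x$. Extend the valuation to the new tuples; if $\M$ is a game model, do this so that each $p\in\m P_x$ still depends only on the $x$-th coordinate. The resulting model $\M'$ is cubic, or a game model, whenever $\M$ is. No state of $W$ has acquired a successor, so $\M',\bar w\not\models\phi$.

By Lemma~\ref{lem:install}, the moves have their intended meaning on $U$, which is the same for all players. Hence $\theta$ holds at $(u,\dots,u)$ for each $u\in U$: the paths in (F) are functions, the equations \eqref{eq:table} hold when paths are read from left to right, and (B1)--(B3) follow from the definition of $\m b_x$. In (B2) one takes the disjunct with $\gamma=\m b_x\m h$. As $U$ is closed under the moves in $\m O$, the formula $\Theta$ holds at $(o,\dots,o)$. But some $u\in U$ has $w_1,\dots,w_n$ as its first $n$ entries. So the premise of (Rec) for $\phi$ fails at $(o,\dots,o)$.\qed
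\end{proof}

\section{Completeness Theorem}\label{sec:complete}

Throughout this section we work in one of the languages $\L$ and $\L^{\m Q}$. Let $\Lambda$ be any set of formulas that contains all instances of the basic axioms and is closed under (MP) and (Nec). We write
\[
\Vdash\chi\qquad\text{for}\qquad \big(\Theta\to[\m e]_*(\Delta\to\chi)\big)\in\Lambda.
\]
Our plan is to show that, with respect to $\Vdash$, the indices in $\phi^{\bar\imath}$ behave like first-order variables. They can be renamed (Lemma~\ref{lem:rename}), and a fresh index can serve as a witness (Lemma~\ref{lem:witness}). The point to watch is that indices are unbounded, whereas the axioms mention only short paths.

Each $\dia\alpha_x$ is a normal diamond in $\Lambda$. We use normal modal reasoning in $\Lambda$ without comment.

\begin{lemma}\label{lem:basic}
The following belong to $\Lambda$, for distinct $x,y,z$ and any set $X$ of players. The paths are arbitrary in (1) and (2), and short in (3) and (4).
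\begin{itemize}
\item[(1)] $\dia\alpha_x\dia\beta_y\phi\eq\dia\beta_y\dia\alpha_x\phi$, and likewise for boxes.
\item[(2)] $\dia\alpha_zI_{xy}\to I_{xy}$ and $\dia\alpha_z\neg I_{xy}\to\neg I_{xy}$.
\item[(3)] $\bigwedge_{x\in X}\inc_{xx'}(\alpha_x,\beta_x)\to(\dia{\bar\alpha}_X\phi\to\dia{\bar\beta}_X\phi)$.
\item[(4)] $\bigwedge_{x\in X}\one_{xx'}(\alpha_x)\to(\dia{\bar\alpha}_X\phi\eq[\bar\alpha]_X\phi)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\tau_x=\D_x\B_x\bot$. By (Com) and (CR), each implication in the chains
\[
\tau_x\to\D_x\B_y\B_x\bot\to\B_y\tau_x,\qquad
\D_y\tau_x\to\D_x\D_y\B_x\bot\to\D_x\B_x\D_y\bot\to\tau_x
\]
belongs to $\Lambda$. Hence so does $\D_y(\tau_x\wedge\phi)\eq\tau_x\wedge\D_y\phi$. Now $\dia\alpha_x$ is composed of the operators $\D_x$ and $\tau_x\wedge(\cdot)$, and both commute with $\D_y$ and with $\tau_y\wedge(\cdot)$. This proves (1). Item (2) follows from (Ind).

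For (3), treat the players one at a time: bring $\dia{\alpha_x}_x$ to the front by (1), and apply (Inc) with all paths in $\bar\gamma$ empty. For (4), turn the diamonds into boxes from left to right by (One), using the boxes already obtained as the prefix $[\bar\gamma]_{-x}$.\qed
\end{proof}

From now on we use item (1) tacitly.

\begin{lemma}\label{lem:forces}
\begin{itemize}
\item[(1)] We have $\Vdash\chi$ for all $\chi\in\Lambda\cup\{\Delta,\theta\}$, and $\{\chi:{\Vdash\chi}\}$ is closed under propositional consequence.
\item[(2)] If all paths in $\bar\alpha$ are listed in (F), then $\Vdash\dia{\bar\alpha}_X\chi\eq[\bar\alpha]_X\chi$. So $\dia{\bar\alpha}_X$ commutes with the Boolean connectives, up to equivalence under $\Vdash$.
\item[(3)] If $\alpha$ is listed in (F) and $x\ne y$, then $\Vdash[\alpha]_x[\alpha]_yI_{xy}$.
\item[(4)] If $\Vdash\chi$ and $m\in\m O$, then $\Vdash[m]_*(\Delta\to\chi)$.
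\item[(5)] If $\Vdash\chi$ and $m\in\{\m d,\m a\}$, then $\Vdash\dia m_*\chi$.
\end{itemize}
\end{lemma}
\begin{proof}
Item (1) holds since $[\m e]_*$ is normal, and (2) follows from Lemma~\ref{lem:basic}(4). For (3), the formula $\one_{yx}(\alpha)$ gives $\Vdash\dia\alpha_x[\alpha]_yI_{xy}$, and we apply (2). For (4), Lemma~\ref{lem:basic}(3) and the first conjunct of $\Theta$ show that $\Theta\to([\m e]_*\xi\to[\m e]_*[m]_*\xi)$ is in $\Lambda$ for every $\xi$. Take $\xi=\Delta\to\chi$. For (5), item (3) and Lemma~\ref{lem:basic}(2) give $\Vdash[m]_*\Delta$. Then $\Vdash[m]_*\chi$ by (4), and we apply (2).\qed
\end{proof}

An {\em atom} is an expression $\phi^{\bar\imath}$, and a {\em report} is a formal Boolean combination of atoms. The {\em indices} of a report are the numbers in the superscripts of its atoms. For $\sigma:\mathbb N\to\mathbb N$, the report $\chi\sigma$ is obtained by applying $\sigma$ to all indices of $\chi$. The formulas $\phi$ inside the atoms are left untouched.

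\begin{lemma}[Renaming]\label{lem:rename}
If $\chi$ is a report and $\Vdash\chi$, then $\Vdash\chi\sigma$ for every $\sigma:\mathbb N\to\mathbb N$.
\end{lemma}
\begin{proof}
Call the paths in $\{\m c,\m t\}^*\m h$ {\em addresses}. Let $m\in\{\m d,\m a\}$, and let $\alpha=f\rho$ be an address with first symbol $f$. The list \eqref{eq:table} contains exactly one equation $mf=\beta$. Put $m\cdot\alpha=\beta\rho$, which is again an address. Apply (C) and Lemma~\ref{lem:basic}(3) to the short paths $mf$ and $\beta$, absorbing the remainders $\rho$ into the formula. For any addresses $\alpha_1,\dots,\alpha_n$, this gives
\[
\Vdash\dia m_*\dia{\alpha_1}_1\cdots\dia{\alpha_n}_n\phi\;\eq\;\dia{m\cdot\alpha_1}_1\cdots\dia{m\cdot\alpha_n}_n\phi.
\]
Now consider a Boolean combination of expressions $\dia{\bar\alpha}_*\phi$ in which all $\alpha_x$ are addresses. By Lemma~\ref{lem:forces}(2) and (5), replacing every address $\alpha$ by $m\cdot\alpha$ preserves $\Vdash$.

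Perform this replacement $k$ times with $m=\m a$, and then once with $m=\m d$. An address $\m t^{i+1}\m h$ is fixed by $\m a$ and sent to $\m t^i\m h$ by $\m d$. For $k\geq1$, the address $\m h$ becomes $\m{ct}^{k-1}\m h$ and then $\m t^k\m h$. For $k=0$ it remains $\m h$. So the lemma holds for the maps $\sigma_k$ given by $\sigma_k(0)=k$ and $\sigma_k(i+1)=i$.

For an arbitrary $\sigma$, let all indices of $\chi$ be less than $\ell$. Put $k_j=\sigma(j)+\ell-1-j$, and apply $\sigma_{k_0},\dots,\sigma_{k_{\ell-1}}$ in this order. The first $j$ maps take an index $j<\ell$ to $0$, the next takes it to $k_j$, and each of the remaining $\ell-1-j$ maps subtracts one. The result is $\sigma(j)$.\qed
\end{proof}

\begin{lemma}\label{lem:atoms}
Let $\bar\imath,\bar k\in\mathbb N^n$, $x\ne y$ and $\kappa\in\{\varepsilon,\m e\}$.
\begin{itemize}
\item[(1)] $\Vdash(\neg\phi)^{\bar\imath}\eq\neg\phi^{\bar\imath}$ and $\Vdash(\phi\wedge\psi)^{\bar\imath}\eq\phi^{\bar\imath}\wedge\psi^{\bar\imath}$. If $\phi\in\Lambda$, then $\Vdash\phi^{\bar\imath}$.
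\item[(2)] If $i_x=i_y$, then $\Vdash (I_{xy})^{\bar\imath}$.
\item[(3)] $\Vdash(\dia\kappa_xI_{xy})^{\bar\imath}\wedge\phi^{\bar k[x\mapsto i_y]}\to(\dia\kappa_x\phi)^{\bar k[x\mapsto i_x]}$.
\end{itemize}
\end{lemma}
\begin{proof}
(1). By renaming, it suffices to treat $\bar\imath=(0,\dots,n-1)$. This case follows from Lemma~\ref{lem:forces}(2) and (Nec).

(2). By renaming, it suffices to treat $i_x=i_y=0$. Then $(\neg I_{xy})^{\bar\imath}$ implies $\dia{\m h}_x\dia{\m h}_y\neg I_{xy}$ by Lemma~\ref{lem:basic}(2). Lemma~\ref{lem:forces}(3) therefore gives $\Vdash\neg(\neg I_{xy})^{\bar\imath}$, and we apply (1).

(3). By renaming, it suffices to treat $i_x=1$ and $i_y=0$. By Lemma~\ref{lem:basic}(2), the atom $(\dia\kappa_xI_{xy})^{\bar\imath}$ implies $\dia{\m h}_y\dia{\m{th}\kappa}_xI_{xy}$. Under $\Vdash$, it thus implies $[\m h]_y\dia{\m{th}\kappa}_xI_{xy}$. Moreover $\Vdash[\m h]_x\dia{\m h}_yI_{xy}$, by Lemma~\ref{lem:forces}(3) and (One) for player $y$ with prefix $[\m h]_x$. Hence
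\[
\Vdash(\dia\kappa_xI_{xy})^{\bar\imath}\to\inc_{xy}(\m h,\m{th}\kappa).
\]
Let $\xi$ be $\phi$ prefixed with $\dia{\m t^{k_z}\m h}_z$ for all $z\neq x$. The other two atoms in (3) are equivalent to $\dia{\m h}_x\xi$ and $\dia{\m{th}\kappa}_x\xi$. Since $\m{th}\kappa$ is short, (Inc) finishes the proof.\qed
\end{proof}

\begin{lemma}[Witnesses]\label{lem:witness}
Let $\chi$ be a report, and let $j$ be an index occurring neither in $\chi$ nor in $\bar k$. If $\Vdash\neg(\chi\wedge E_x(k_x,j)\wedge\phi^{\bar k[x\mapsto j]})$, then $\Vdash\neg(\chi\wedge(\D_x\phi)^{\bar k})$.
\end{lemma}
\begin{proof}
Renaming by a permutation, we may assume that $k_x=0$. Let $\xi$ be $\phi$ prefixed with $\dia{\m t^{k_y}\m h}_y$ for all $y\ne x$, and put $\eta=\dia{\m h}_x\xi$. Write $\m b$ for $\m b_x$.

In the hypothesis, rename $j$ to $0$ and every other index $i$ to $i+1$. By Lemma~\ref{lem:forces}(2), the renamed $\chi$ is equivalent under $\Vdash$ to $[\m t]_*\chi$, and the renamed $\phi^{\bar k[x\mapsto j]}$ to $[\m t]_{-x}\eta$. So $\Vdash\neg\zeta$, where
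\[
\zeta:=[\m t]_*\chi\wedge E_x(1,0)\wedge[\m t]_{-x}\eta.
\]
By Lemma~\ref{lem:forces}(4), we get $\Vdash\neg\dia{\m b}_*(\Delta\wedge\zeta)$. On the other hand, we have:
\begin{itemize}
\item[(a)] $\Vdash(\D_x\phi)^{\bar k}\to\dia{\m b}_x\eta$. The antecedent is equivalent to $\dia{\m{he}}_x\xi$, so this follows from (B2) and (Inc).
\item[(b)] $\Vdash[\m b]_x(\eta\to[\m b]_{-x}[\m t]_{-x}\eta)$. Indeed, (B1) and (Inc) with prefix $[\m b]_x$ give $\Vdash[\m b]_x(\psi\to[\m{bt}]_y\psi)$ for all $\psi$ and all $y\ne x$. Apply this to the players $y\neq x$ in succession.
\item[(c)] $\Vdash\chi\to[\m b]_x[\m b]_{-x}[\m t]_*\chi$, by (B1) and Lemma~\ref{lem:basic}(3).
\item[(d)] $\Vdash[\m b]_x\dia{\m b}_{-x}(\Delta\wedge E_x(1,0))$, by (B3).
\end{itemize}
Together these give $\Vdash\chi\wedge(\D_x\phi)^{\bar k}\to\dia{\m b}_x\dia{\m b}_{-x}(\Delta\wedge\zeta)$, and the lemma follows.\qed
\end{proof}

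\begin{theorem}\label{thm:rep}
If $\nVdash\phi_0^{(0,\dots,n-1)}$, then there is a product model in which all members of $\Lambda$ are true at all tuples and $\phi_0$ is false at some tuple.
\end{theorem}
\begin{proof}
Call a finite set $\Gamma$ of reports {\em consistent} if $\nVdash\neg\bigwedge\Gamma$. Start with the consistent set $\{\neg\phi_0^{(0,\dots,n-1)}\}$ and go through an enumeration of all atoms. At each step, add the atom or its negation so as to preserve consistency. Whenever an atom $(\D_x\phi)^{\bar k}$ is added in this way, also add $E_x(k_x,j)$ and $\phi^{\bar k[x\mapsto j]}$ for an index $j$ not used so far. By Lemma~\ref{lem:witness}, the set stays consistent.

Call an atom {\em accepted} if it is added at some stage, and extend acceptance to reports by the truth tables. Every report $\chi$ with $\Vdash\chi$ is accepted, for otherwise some stage would be inconsistent. The construction and Lemma~\ref{lem:atoms}(3) with $\kappa=\m e$ give
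\begin{equation}\label{eq:dia}
(\D_x\phi)^{\bar k}\text{ is accepted}\iff E_x(k_x,j)\wedge\phi^{\bar k[x\mapsto j]}\text{ is accepted for some }j.
\end{equation}

Write $i\approx_xj$ if $\phi^{\bar k[x\mapsto i]}\eq\phi^{\bar k[x\mapsto j]}$ is accepted for all $\phi$ and $\bar k$. Let $\approx$ be the intersection of the equivalence relations $\approx_x$. We claim that
\begin{equation}\label{eq:eq}
(I_{xy})^{\bar\imath}\text{ is accepted}\iff i_x\approx i_y.
\end{equation}
From right to left, this follows from Lemma~\ref{lem:atoms}(2). For the converse, apply Lemma~\ref{lem:atoms}(3) with $\kappa=\varepsilon$ to both $\phi$ and $\neg\phi$. With Lemma~\ref{lem:atoms}(1), this shows that acceptance of $(I_{xy})^{\bar\imath}$ always implies $i_x\approx_xi_y$. Now put $i=i_x$ and $j=i_y$, and let $z\ne x$. The atom $(I_{zx})^{(j,\dots,j)}$ is accepted. As $i\approx_xj$, so is $(I_{zx})^{(j,\dots,j)[x\mapsto i]}$. The implication just proved, for the players $z$ and $x$, gives $j\approx_zi$. This proves \eqref{eq:eq}.

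Acceptance of an atom depends only on the $\approx$-classes of its indices. So we can define a product model $\M$ on $W=\mathbb N/{\approx}$ by
\[
R_x=\{([i],[j]):E_x(i,j)\text{ is accepted}\},\qquad V(p)=\{[\bar k]:p^{\bar k}\text{ is accepted}\},
\]
where $[\bar k]$ is the tuple of classes. By induction on $\phi$, we have $\M,[\bar k]\models\phi$ iff $\phi^{\bar k}$ is accepted. The case of $I_{xy}$ is \eqref{eq:eq}. The Boolean cases follow from Lemma~\ref{lem:atoms}(1). By the same item, $(\B_x\phi)^{\bar k}$ is accepted iff $(\D_x\neg\phi)^{\bar k}$ is not, so the modal case follows from \eqref{eq:dia}. Consequently $\Lambda$ is true everywhere, and $\phi_0$ fails at $([0],\dots,[n-1])$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Soundness is Proposition~\ref{prop:sound}. Given one of the three calculi, let $\Lambda$ consist of the formulas derivable without (Rec). If $\Vdash\phi^{(0,\dots,n-1)}$, then one application of (Rec) yields $\phi$. Otherwise Theorem~\ref{thm:rep} gives a product model $\M$ of $\Lambda$ and a tuple $\bar w$ with $\M,\bar w\not\models\phi$. This settles the case of $\m K^n_\delta$.

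If (Same) is present, its truth at all tuples gives $R_x\subseteq R_y$ for all $x\ne y$. So $\M$ is cubic, which settles the case of $\m C^n_\delta$.

For $\LHS_n$, redefine the valuation of $p\in\m P_x$ as $V'(p)=\{\bar v:\bar w[x\mapsto v_x]\in V(p)\}$. This gives a game model. If $\bar v$ is reachable from $\bar w$, then it is reachable from $\bar w[x\mapsto v_x]$ by steps of players other than $x$. By the instances of (Loc) for $p$ and $\neg p$, such steps do not change the truth value of $p$ in $\M$. Hence $V$ and $V'$ agree on all tuples reachable from $\bar w$, and $\phi$ is still false at $\bar w$.\qed
\end{proof}

\section{Non-Finite Axiomatizability with Frame-Sound Rules}\label{sec:nonfinite}

From now on $n=2$. A formula is {\em valid on a frame} $(W,R)$ if it is true at all pairs in all game models on that frame. A rule is {\em frame-sound} if, for each of its instances and each finite frame, validity of the premises on the frame implies validity of the conclusion on it. The rules (MP) and (Nec) are frame-sound. In contrast, the soundness proof for (Rec) enlarges the frame, as does that of the rule $\B q/q$ for $\m K$. We now show that some such rule is needed.

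\begin{theorem}\label{thm:nonfinite}
Every finite calculus in the sense of Definition~\ref{def:calculus} that is sound and complete for $\LHS$ has a rule that is not frame-sound. In particular, $\LHS$ is not finitely axiomatizable with {\em (MP)}, {\em (Nec)} and {\em (Sub)} as its only rules.
\end{theorem}

We adapt an idea of Lyndon and Monk \cite{Lyndon,Monk}: a finite calculus cannot tell affine planes that exist from ones that do not.

Let the two players walk on the point-line incidence graph of an affine plane whose set of directions is $D$. Their relative position is one of the following, where $i,j\in D$:
\begin{itemize}
\item[$\bullet$] $pp(=)$ or $pp(i)$: equal points, or distinct points on a line of direction $i$;
\item[$\bullet$] $pl(i,+)$ or $pl(i,-)$: a point and a line of direction $i$, incident or not;
\item[$\bullet$] $lp(i,+)$ or $lp(i,-)$: the same with the players exchanged;
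\item[$\bullet$] $ll(i,=)$ or $ll(i,j)$: equal lines of direction $i$, or distinct lines of directions $i$ and $j$, where $i=j$ is allowed.
\end{itemize}
These symbols make sense for any finite set $D$ with $|D|\ge3$. We take them as the states of a bimodal Kripke frame $F_D$. The {\em white relation}, which interprets $\B$, is the symmetric relation with the following edges:
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
$pp(=)\sim lp(i,+)$ & $pp(i)\sim lp(i,+)$ & $pp(i)\sim lp(j,-)$ for $i\ne j$\\
$ll(j,=)\sim pl(j,+)$ & $ll(i,j)\sim pl(j,-)$ & $ll(i,j)\sim pl(j,+)$ for $i\ne j$.
\end{tabular}
\end{center}
The {\em black relation}, which interprets $\bb$, is its mirror image, obtained by exchanging $pl$ with $lp$ and $ll(i,j)$ with $ll(j,i)$. The constant $I$ holds exactly at $pp(=)$ and the states $ll(i,=)$.

The {\em left kind} of a state is $i$ if the first player is on a line of direction $i$, and `point' otherwise. The {\em right kind} is defined symmetrically. A model on $F_D$ is {\em sorted} if the truth of each $p^l$ depends only on the left kind and that of each $p^r$ only on the right kind. Letters may have arbitrary values. The white successors of a state of left kind `point' realize exactly the left kinds $i\in D$. Those of any other state realize exactly the left kind `point'. Hence, in a sorted model, the truth of every $\L_1$-formula depends only on the left kind, and symmetrically for $\L_2$.

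Fix a finite set $\Phi\subseteq\L^+$ closed under subformulas. The {\em type} of a state, or of a pair in a game model, is the set of members of $\Phi$ true there.

\begin{lemma}\label{lem:clone}
There is a number $c_\Phi\geq 2$ with the following property. If $|D|>c_\Phi$ and $k\notin D$, then for each sorted model on $F_D$ there is a sorted model on $F_{D\cup\{k\}}$ that realizes exactly the same types.
\end{lemma}

The proof is given in the Appendix.

\begin{lemma}\label{lem:real}
If $|D|>c_\Phi$, then for each sorted model on $F_D$ there is a game model, on the incidence graph of a finite affine plane, that realizes exactly the same types.
\end{lemma}
\begin{proof}
By repeated use of Lemma~\ref{lem:clone}, we may assume that $|D|-1$ is prime. Identify $D$ with the set of directions of the affine plane over the field of that order. Send each pair of vertices of the incidence graph to its relative position. This map is onto $F_D$, and it respects $I$. The edges listed above are exactly the changes of relative position that the first player can effect in one step. For instance, from a line of direction $j$ missing the second player's point, she can move to a point in any direction $i\neq j$ from that point, and to no other. Symmetrically for the second player. So the map is a surjective bounded morphism. Pulling the valuation back along it gives a game model, as each kind depends on one coordinate only.\qed
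\end{proof}

Let $\mathfrak A_D$ be the sorted model on $F_D$ in which, for $i\in D$, the variable $p_i^l$ holds at the states of left kind $i$ and $p_i^r$ at those of right kind $i$. All other variables are false. Let $\Sigma_D$ be the set of $\L$-formulas true at all states of $\mathfrak A_D$.

\begin{lemma}\label{lem:plane}
If $\LHS\subseteq\Sigma_D$, then there is an affine plane of order $|D|-1$.
\end{lemma}
\begin{proof}
For $\chi\in\Sigma_D$, the formula $\chi\wedge I$ holds at $pp(=)$, so its negation is not in $\LHS$. Since $\Sigma_D$ is closed under conjunction, compactness shows that it holds at a pair $(s,s)$ of some game model. We may assume that this model is generated by $s$. As $\Sigma_D$ is closed under $\B$ and $\bb$, it then holds at all pairs.

Put $\ell^l=\bigvee_{i\in D}p_i^l$ and $\ell^r=\bigvee_{i\in D}p^r_i$. Inspection of the edges of $F_D$ shows that $\Sigma_D$ contains the following formulas, for all $i\neq j$ in $D$:
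\begin{itemize}
\item[] (P1) $I\to\B\D I\wedge(p_i^l\eq p_i^r)$, and $\neg(p_i^l\wedge p_j^l)$
\item[] (P2) $\ell^l\to\B\neg\ell^l$, and $\neg\ell^l\to\B\ell^l\wedge\D p_i^l$
\item[] (P3) $I\wedge\ell^l\to\D\bd\neg I$
\item[] (P4) $\neg I\wedge\neg\ell^l\wedge\neg\ell^r\to\D\bd I\wedge\neg\big(\D\bd(I\wedge p_i^l)\wedge\D\bd(I\wedge p_j^l)\big)$
\item[] (P5) $\neg I\wedge p_i^l\wedge p_i^r\to\neg\D\bd I$, and $p_i^l\wedge p_j^r\to\D\bd I$.
\end{itemize}
Call a state of the game model a line of direction $i$ if it satisfies $p_i^l$, and a point if it is not a line. By (P1) and (P2), the relation is a symmetric incidence relation between points and lines, and each point lies on a line of every direction. By (P5), distinct lines meet iff their directions differ. So each point lies on exactly one line of every direction. It follows that through a point outside a line there is exactly one line missing it. By (P4) and (P5), two distinct points lie on exactly one line. By (P3), each line has at least two points, so two lines through a common point provide three non-collinear points. We thus have an affine plane with $|D|$ lines through each point, and its order is $|D|-1$.\qed
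\end{proof}

\begin{proof}[of Theorem~\ref{thm:nonfinite}]
Take a sound finite calculus whose rules are all frame-sound. Let $\Phi$ consist of the subformulas of its axioms and rules. The Bruck--Ryser theorem \cite{BR} says that if there is a projective plane, or equivalently an affine plane, of order $m\equiv1,2\pmod4$, then $m$ is a sum of two squares. So no plane has order $m\equiv6\pmod 8$. Choose $D$ with $|D|>c_\Phi$ and $|D|\equiv7\pmod8$. By Lemma~\ref{lem:plane}, $\LHS\not\subseteq\Sigma_D$. To prove the calculus incomplete, it suffices to show that all derivable formulas belong to $\Sigma_D$.

Suppose not, and consider the first line of a derivation that is outside $\Sigma_D$. It is obtained by a substitution $\upsilon$ from $\phi_1,\dots,\phi_k/\phi_0$, which is either a rule or an axiom; in the latter case $k=0$. The premises $\upsilon\phi_1,\dots,\upsilon\phi_k$ belong to $\Sigma_D$, and they are valid by soundness. Assign to each variable or letter $p$ the truth set of $\upsilon p$ in $\mathfrak A_D$. This defines a sorted model on $F_D$ in which $\phi_1,\dots,\phi_k$ hold everywhere and $\phi_0$ fails somewhere. By Lemma~\ref{lem:real}, the same is true of a game model $(G,V)$, where $G$ is the incidence graph of a finite affine plane.

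Take a valuation $V_0$ on $G$ under which each vertex is named by a variable of each player. Since $G$ is finite, every set of pairs is defined by a disjunction of conjunctions of two names. A set that depends on one coordinate is defined by a disjunction of names of that player. So there is a substitution $\sigma$, permitted by Definition~\ref{def:calculus}, such that each $\sigma p$ has truth set $V(p)$ in $(G,V_0)$. In that model $\sigma\phi_1,\dots,\sigma\phi_k$ hold everywhere and $\sigma\phi_0$ does not. In the case of an axiom, this contradicts soundness.

In the case of a rule, only letters occur in the $\phi_i$. Put
\[
\gamma:=\bigwedge_{0\le i,j\le4}\B^i\bb^j(\sigma\phi_1\wedge\dots\wedge\sigma\phi_k),\qquad
\rho q:=(\gamma\wedge\sigma q)\vee(\neg\gamma\wedge\upsilon q).
\]
The graph $G$ has diameter $4$. So, under any valuation on $G$, the formula $\gamma$ holds everywhere or nowhere. If it holds everywhere, each $\rho\phi_i$ is equivalent to $\sigma\phi_i$, and the premises hold by the definition of $\gamma$. If it holds nowhere, each $\rho\phi_i$ is equivalent to $\upsilon\phi_i$, and the premises hold as they are valid. Hence $\rho\phi_1,\dots,\rho\phi_k$ are valid on $G$. But $\rho\phi_0$ fails in $(G,V_0)$, contrary to frame-soundness.\qed
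\end{proof}

\section{Valid Schemata of $\LHS$}\label{sec:schemata}

Call $\phi\in\L^{\m Q}$ a {\em valid schema} if all its $\L$-instances belong to $\LHS$. Every member of $\m C^2_\delta$ is a valid schema. Since our calculi for $\m C^2_\delta$ and $\LHS$ differ only in (Loc), one might expect the converse. It fails, because $\m C^2_\delta$ is recursively enumerable.

\begin{theorem}\label{thm:schemata}
The set of valid schemata of $\LHS$ is $\Pi^0_2$-complete.
\end{theorem}

The upper bound holds since $\LHS$ is recursively enumerable. For hardness, we reduce the $\Pi^0_2$-complete problem whether a Turing machine halts on all unary inputs \cite{Soare}.

A {\em domino system} is a finite set $\mathbb T$ of tiles with relations $\mathrm{Hor},\mathrm{Ver}\subseteq\mathbb T^2$ that list the permitted right and upper neighbours. We use the standard coding of computations by tilings (see \cite{BGG}). From a machine it computes a domino system with distinct tiles $T_0,T_1,T_2$ such that, for every $k\geq 0$, the machine runs forever on input $1^k$ iff $\mathbb N\times\mathbb N$ has a tiling with bottom row $T_0T_1^kT_2T_2\cdots$. Call a tiling with such a bottom row {\em good}. By reserving copies of the three tiles for the bottom row, we may assume the following. None of them is permitted as an upper neighbour, $T_0$ is not permitted as a right neighbour, a right neighbour of $T_0$ or $T_1$ must be $T_1$ or $T_2$, and a right neighbour of $T_2$ must be $T_2$.

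Write $\m r,\m u,\m g$ for the moves $m_1,m_2,m_3$, and $\inc,\one$ for $\inc_{12},\one_{12}$. Let $\m A\chi$ abbreviate $\B\bb(I\to\chi)$. Take distinct letters $q$ and $q_T$ for $T\in\mathbb T$. The schema $\phi_{\mathbb T}$ is the conjunction of the following formulas.

\medskip
\noindent\textbf{Group 1 (A tiled grid):}
\begin{itemize}
\item[] (S1) $I\wedge\inc(\m{er},\m e)\wedge\inc(\m{eu},\m e)\wedge\D\bd(I\wedge q_{T_0})$
\item[] (S2) $\m A\big(\one(\m r)\wedge\one(\m u)\wedge\dia{\m{ru}}_1\dia{\m{ur}}_2I\big)\wedge\B\bb(\dia{\m r}_*I\to I)$
\item[] (S3) $\m A\bigwedge_{T\ne T'}\neg(q_T\wedge q_{T'})$
\item[] (S4) $\m A\bigvee_{(T,T')\in\mathrm{Hor}}(q_T\wedge\dia{\m r}_*q_{T'})\;\wedge\;\m A\bigvee_{(T,T')\in\mathrm{Ver}}(q_T\wedge\dia{\m u}_*q_{T'})$
\end{itemize}

\noindent\textbf{Group 2 (A finite input):}
\begin{itemize}
\item[] (S5) $\m A(\one(\m g)\wedge[\m g]_1\B\bot)$
\item[] (S6) $\B\big(\bd(I\wedge q_{T_1})\to\bb(\dia{\m g}_*q\eq\dia{\m r}_1I)\big)$
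\end{itemize}
Group 2 requires $q$ to copy the successor relation of the input onto a set of dead ends. An $\L$-formula can do this only if the input is finite.

\begin{lemma}\label{lem:tiling}
Some $\L$-instance of $\phi_{\mathbb T}$ is satisfiable iff there is a good tiling.
\end{lemma}
\begin{proof}
Suppose there is a good tiling, with $k$ occurrences of $T_1$. On $U=\mathbb N\times\mathbb N$, install $\m r$ and $\m u$ as the two successor functions, and $\m g$ as an injection into a set of new dead ends. Leave the other moves empty, and add a state $o$ with $R(o)=U$. Replace each $q_T$ by a variable of the first player that holds exactly at the cells with tile $T$. Replace $q$ by $\bigvee_{1\le i\le k}(p^l_i\wedge p^r_i)$, using further variables such that $p_i^l$ holds only at $\m g(i,0)$ and $p_i^r$ only at $\m g(i+1,0)$. By Lemma~\ref{lem:install}, this instance holds at $(o,o)$.

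Conversely, suppose that an instance holds at some pair. By (S1), the pair has the form $(o,o)$. Let $\psi$ be the formula substituted for $q$. By (S1) and (S2), $\m r$ and $\m u$ are commuting functions from $R(o)$ to itself, and $\m r$ is injective. By (S3) and (S4), each $w\in R(o)$ has a unique tile $T$ such that the instance of $q_T$ holds at $(w,w)$, and these tiles respect $\mathrm{Hor}$ and $\mathrm{Ver}$. Choose $w_0\in R(o)$ with tile $T_0$. Assigning to $(i,j)$ the tile of $\m r^i(\m u^j(w_0))$ gives a tiling. The states $w_i=\m r^i(w_0)$ are distinct, because $\m r$ is injective and $T_0$ is never a right neighbour.

If this tiling is not good, then every $w_i$ with $i\ge1$ has tile $T_1$. By (S5), each $g_i=\m g(w_i)$ is a dead end. By (S6), for $i,j\geq1$,
\[
\psi\text{ holds at }(g_i,g_j)\iff j=i+1.
\]
In particular $g_1,g_2,\dots$ are distinct. At a pair of distinct dead ends, $I$ is false and every boxed formula is true. So the value of $\psi$ at such a pair depends only on the values of its finitely many variables. Choose $2\le j<j'$ such that $g_j$ and $g_{j'}$ agree on these variables. Then $\psi$ has the same value at $(g_{j-1},g_j)$ and at $(g_{j-1},g_{j'})$, a contradiction.\qed
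\end{proof}

So $\neg\phi_{\mathbb T}$ is a valid schema iff the machine halts on all unary inputs. This proves Theorem~\ref{thm:schemata}.

\section{Conclusion}\label{sec:conclusion}

{\em Summary}\; The axiomatizability question of \cite{CL} has a positive answer: $\LHS$ has a finite Hilbert calculus in its own language, without side conditions. So do its $n$-player versions and the logics of $n$-dimensional products and cubes with diagonals. For two players, every such calculus for $\LHS$ whose rules use unsorted letters has a rule that fails on some finite frame, and the valid schemata form a $\Pi^0_2$-complete set.

\medskip
\noindent{\em Related Work}\; The closest positive results are the calculus for the equality-free fragment in \cite{CL} and the hybrid extensions in \cite{SLL}. The closest negative result is Kikot's \cite{Kikot}. It concerns two-dimensional valuations and the standard rules, and there it excludes even axiomatizations with finitely many variables. Theorem~\ref{thm:nonfinite} excludes only finite calculi, but it treats the sorted valuations of $\LHS$ and all frame-sound rules. Infinite axiomatizations of some other products are given in \cite{HKKM}. Venema's finite calculi \cite{Venema} use a fresh-variable rule in the style of Gabbay \cite{Gabbay}. In our proof, freshness appears only in the derived Lemma~\ref{lem:witness}.

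Several ingredients come from elsewhere. That pairing functions let a formalism with few variables simulate one with many is due to Tarski \cite{TG}. Sain and Gyuris \cite{SG,Sain} obtain finite axiomatizations in algebraic logic by adding operations that generate the substitutions, and that line of work also uses quasi-equations to axiomatize an equational theory. What is new here is that the necessary operations are defined by variable-free formulas above a given model, so that one admissible rule introduces them and the language stays the same. Spy points originate in hybrid logic \cite{BS} and are used for undecidability in \cite{HKK,CL}. The use of non-existent planes follows \cite{Lyndon,Monk}, and the substitution $\rho$ in Section~\ref{sec:nonfinite} is the familiar L\"owenheim substitution. Schematic validity has been studied for dynamic epistemic logic in \cite{HHI}.

\medskip
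\noindent{\em Further Directions}\; Our calculus is large once its abbreviations are unfolded, and a shorter one would be welcome. We have not determined whether $\LHS$ has an infinite axiomatization over the standard rules with a bounded number of letters and variables. Finally, the calculus for $\m K^n_\delta$ derives every theorem of $\m K^n$, but its derivations use the diagonal constants. Does $\m K^3$ have a finite calculus without side conditions in its own language?

\begin{thebibliography}{99}

\bibitem{BL} van Benthem, J., Liu, F.: Graph games and logic design. In: Knowledge, Proof and Dynamics, pp. 125--146. Springer (2020)

\bibitem{BS} Blackburn, P., Seligman, J.: Hybrid languages. Journal of Logic, Language and Information \textbf{4}, 251--272 (1995)

\bibitem{BGG} B\"orger, E., Gr\"adel, E., Gurevich, Y.: The Classical Decision Problem. Springer (1997)

\bibitem{BR} Bruck, R.H., Ryser, H.J.: The nonexistence of certain finite projective planes. Canadian Journal of Mathematics \textbf{1}, 88--93 (1949)

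\bibitem{CL} Chen, Q., Li, D.: Logic of the hide and seek game: characterization, axiomatization, decidability. arXiv:2305.16021 (2023)

\bibitem{Gabbay} Gabbay, D.: An irreflexivity lemma with applications to axiomatizations of conditions on tense frames. In: Aspects of Philosophical Logic, pp. 67--89. Reidel (1981)

\bibitem{GKWZ} Gabbay, D., Kurucz, A., Wolter, F., Zakharyaschev, M.: Many-Dimensional Modal Logics: Theory and Applications. Elsevier (2003)

\bibitem{HKK} Hampson, C., Kikot, S., Kurucz, A.: The decision problem of modal product logics with a diagonal, and faulty counter machines. Studia Logica \textbf{104}, 455--486 (2016)

\bibitem{HKKM} Hampson, C., Kikot, S., Kurucz, A., Marcelino, S.: Non-finitely axiomatisable modal product logics with infinite canonical axiomatisations. arXiv:1905.09536 (2019)

\bibitem{HHK} Hirsch, R., Hodkinson, I., Kurucz, A.: On modal logics between $\m{K\times K\times K}$ and $\m{S5\times S5\times S5}$. Journal of Symbolic Logic \textbf{67}, 221--234 (2002)

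\bibitem{HHI} Holliday, W.H., Hoshi, T., Icard, T.F.: Information dynamics and uniform substitution. Synthese \textbf{190} (Suppl. 1), 31--55 (2013)

\bibitem{Kikot} Kikot, S.: Axiomatization of modal logic squares with distinguished diagonal. Mathematical Notes \textbf{88}, 238--250 (2010)

\bibitem{LGLT21} Li, D., Ghosh, S., Liu, F., Tu, Y.: On the subtle nature of a simple logic of the hide and seek game. In: WoLLIC 2021, pp. 201--218. Springer (2021)

\bibitem{LGLT23} Li, D., Ghosh, S., Liu, F., Tu, Y.: A simple logic of the hide and seek game. Studia Logica \textbf{111}, 821--853 (2023)

\bibitem{Lyndon} Lyndon, R.C.: Relation algebras and projective geometries. Michigan Mathematical Journal \textbf{8}, 21--28 (1961)

\bibitem{Monk} Monk, J.D.: On representable relation algebras. Michigan Mathematical Journal \textbf{11}, 207--210 (1964)

\bibitem{Sain} Sain, I.: On the search for a finitizable algebraization of first order logic. Logic Journal of the IGPL \textbf{8} (2000)

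\bibitem{SG} Sain, I., Gyuris, V.: Finite schematizable algebraic logic. Logic Journal of the IGPL \textbf{5}, 699--751 (1997)

\bibitem{SLL} Sano, K., Liu, F., Li, D.: Hybrid logic of the hide and seek game. Manuscript (2023), as reported in \cite{CL}

\bibitem{Soare} Soare, R.I.: Recursively Enumerable Sets and Degrees. Springer (1987)

\bibitem{TG} Tarski, A., Givant, S.: A Formalization of Set Theory without Variables. American Mathematical Society (1987)

\bibitem{Venema} Venema, Y.: Cylindric modal logic. Journal of Symbolic Logic \textbf{60}, 591--623 (1995)

\end{thebibliography}

\appendix
\section*{Appendix: Proof for Lemma~\ref{lem:clone}}

\begin{proof}
Consider a sorted model on $F_D$. The {\em profile} of $i\in D$ consists of
\begin{itemize}
\item[$\bullet$] the list of the types of $pp(i)$, $pl(i,\pm)$, $lp(i,\pm)$, $ll(i,=)$ and $ll(i,i)$;
\item[$\bullet$] the set of the types of $ll(i,j)$ for $j\ne i$;
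\item[$\bullet$] the set of the types of $ll(j,i)$ for $j\ne i$.
\end{itemize}
Let $c_\Phi\ge2$ bound the number of possible profiles. If $|D|>c_\Phi$, then two distinct $a,b\in D$ have the same profile. We may assume that the variables outside $\Phi$ are false everywhere.

Define a surjection $\pi:F_{D\cup\{k\}}\to F_D$ by replacing $k$ with $a$, except that
\[
\pi(ll(k,a))=ll(b,a),\qquad\pi(ll(a,k))=ll(a,b).
\]
This map respects $I$ and commutes with taking mirror images. Pull the valuation back along $\pi$. The map preserves all left kinds other than $k$, and it sends states of left kind $k$ to states of left kind $a$ or $b$. These two kinds agree on the variables of the first player, since $a$ and $b$ have the same profile. The same holds on the right, so the new model is sorted.

We claim that, for each state $s$, the $\pi$-images of the white successors of $s$ realize the same set of types as the white successors of $\pi(s)$. By the list of edges, these two sets of states are equal, except in the following cases.
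\begin{itemize}
\item[(1)] $s=pp(i)$ with $i\in\{a,k\}$. The image has the extra state $lp(a,-)$. It has the type of $lp(b,-)$, which is a successor of $\pi(s)=pp(a)$.
\item[(2)] $s=lp(i,-)$ with $i\in\{a,k\}$. The image has the extra state $pp(a)$. It has the type of $pp(b)$, which is a successor of $\pi(s)=lp(a,-)$.
\item[(3)] $s=ll(a,k)$. The image consists of the two states $pl(a,\pm)$, while the successors of $\pi(s)$ are the two states $pl(b,\pm)$. Their types agree.
\item[(4)] $s=pl(k,\pm)$. The image has the extra state $ll(a,b)$. As the profiles agree, it has the type of some $ll(j,a)$ with $j\ne a$, which is a successor of $\pi(s)=pl(a,\pm)$.
\end{itemize}
This proves the claim, and its counterpart for black successors follows by symmetry. By induction on $\phi\in\Phi$, the formula $\phi$ holds at $s$ iff it holds at $\pi(s)$. Since $\pi$ is onto, the two models realize the same types.\qed
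\end{proof}

\end{document}
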